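# Polyhedrality of the Controllable Subsets of Multi-Input Linear Systems: A Characterization and Its Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The states that a discrete-time linear system reaches from the origin with nonnegative inputs form a convex cone. For a single input, it is known when this cone or its closure is polyhedral. We give necessary and sufficient conditions for any number of inputs and arbitrary real system matrices, with no irreducibility or rank assumption. The conditions consist of comparisons of eigenvalues and finitely many linear programs. For rational data, we prove that deciding polyhedrality of the closure is NP-complete, already for two inputs and entrywise positive matrices. The problem is solvable in polynomial time if the spectrum is real or the dimension is fixed.

**Keywords:** Linear positive systems, Multi-input systems, Polyhedral cones, Computational complexity

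## 1. Introduction

This paper concerns the states that a discrete-time linear system can reach, or approach, from the origin when all of its inputs are nonnegative. We determine when these states form a polyhedral cone, and how hard it is to recognize that they do.

Nonnegative inputs occur whenever the control is a dose, a supply or a flow, as in compartmental models and chemical reactors. Such models often have several inputs. If the cone of approachable states is polyhedral, then a control objective can be checked by linear programming. This leads to our main question: *given any real pair $(A,B)$, is the closure of $\operatorname{cone}(B\ AB\ A^2B\ \dots)$ polyhedral?*

The single-input case is well understood. Farina and Benvenuti [2, 3] characterized polyhedrality of the cone and of its closure for reachable pairs $(A,b)$ in terms of the spectrum of $A$. Benvenuti [4] counted the edges for third-order systems with real eigenvalues. Zeinaly, van Schuppen and De Schutter [1] treated irreducible positive systems by means of the nonnegative recursions of Roitman and Rubinstein [5]. They left open the case of several inputs and the case of a rank-deficient controllability matrix. The obstacle, observed in [3], is that a sum of nonpolyhedral cones can be polyhedral. To our knowledge, no characterization for several inputs has been published. The related problem of reaching a given target with bounded inputs is studied in [6].

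We borrow several tools. The extraction of a nonnegative eigenvector from a nonnegative trajectory is familiar from controllability with positive controls [7] and from termination of linear programs [8]. Our passage to invariant faces is a form of facial reduction [9]. The decomposition used in our sufficiency proof is modelled on the theorem of Tam and Schneider [10] that the core of a map preserving a polyhedral cone is generated by eigenvectors of its powers. Here such a decomposition has to be established before polyhedrality is known.

Our main result is Theorem 1, which characterizes polyhedrality of the closed cone for every real pair $(A,B)$. Theorem 2 does the same for the cone itself. Theorem 3 and Corollary 1 simplify the conditions for primitive positive systems. Theorem 4 shows that both problems are NP-complete for rational data and identifies polynomial-time cases.

Section 2 formulates the problem and Section 3 fixes the notation. Section 4 contains the characterizations, and Section 5 their complexity. Three auxiliary lemmas are proved in the Appendix.

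## 2. Problem Formulation

### 2.1. The single-input view

Let $A\ge0$ be irreducible, let $b\ge 0$, and suppose that $[b\ Ab\ \dots\ A^{n-1}b]$ has rank $n$. Let $A_2$ be the part of $A$ that belongs to the eigenvalues of modulus less than the spectral radius $\rho(A)$. By [1, Th. 2], the closure of $\operatorname{cone}(b\ Ab\ \dots)$ is polyhedral if and only if $A_2^N=\sum_{i<N}\alpha_iA_2^i$ for some $N$ and some $\alpha_i\ge0$. This condition does not involve $b$. With two inputs, no condition on $A$ alone can work.

**Example 1.** Let
$$A=\begin{bmatrix}4&2&1\\2&3&2\\1&2&4\end{bmatrix},\qquad b_1=\begin{bmatrix}1\\0\\0\end{bmatrix},\quad b_2=\begin{bmatrix}1\\1\\0\end{bmatrix},\quad b_3=\begin{bmatrix}0\\0\\1\end{bmatrix}.$$
The eigenvalues are $7,3,1$, and each pair $(A,b_j)$ satisfies the rank condition. We will see in Example 3 that none of the three single-input closed cones is polyhedral. The closed cone of $B=[b_1\ b_2]$ is polyhedral, whereas that of $B=[b_1\ b_3]$ is not.

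### 2.2. The approach of this paper

We divide the problem into four parts.

1. Find the largest subspace contained in the closed cone.
2. Modulo this subspace, add the limit directions of the trajectories as new inputs.
3. Attach an invariant face to each input, and find conditions on these faces that are equivalent to polyhedrality.
4. Determine the cost of checking the conditions.

## 3. Concepts of Linear Systems with Nonnegative Inputs

### 3.1. Cones and Matrices

Vector spaces are real and finite-dimensional, and are complexified when eigenvalues are discussed. Functionals are linear, and $cT$ denotes the composition of a functional $c$ with a map $T$. We write $T-\theta$ for $T-\theta I$.

The set of finite nonnegative combinations of elements of $S$ is $\operatorname{cone}(S)$, with $\operatorname{cone}(\emptyset)=\{0\}$. A cone is *polyhedral* if it is generated by a finite set, and *pointed* if it contains no line. A *face* of a convex cone $D$ is a convex subcone $\mathcal F$ such that $x,y\in D$ and $x+y\in\mathcal F$ imply $x,y\in\mathcal F$.

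We use the separation theorem, the theorems of Farkas, Gordan and Carathéodory, and the following standard facts [11, 12].

- A compact set whose convex hull does not contain $0$ generates a closed cone.
- A nonzero closed pointed convex cone that is invariant under an invertible linear map contains an eigenvector of that map with a positive eigenvalue.

We also use *recurrence*: for finitely many complex numbers $\omega$ of modulus one, there is a sequence of integers $k\to\infty$ along which every $\omega^k$ tends to $1$.

**Definition 1.** The *period* $p$ of $A$ is the least common multiple of the orders of all roots of unity of the form $\lambda/|\lambda|$, where $\lambda\neq0$ is an eigenvalue of $A$. If there are none, $p=1$. We put $T=A^p$.

Every nonzero eigenvalue $\theta$ of $T$ is either positive or such that $\theta/|\theta|$ is not a root of unity. Restrictions and quotients inherit this property, and we keep the same $p$ for them.

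**Definition 2.** Let $A$ be invertible, and let $x=\sum_\lambda x_\lambda\ne0$ be decomposed along the generalized eigenspaces of $A$. Let $r$ be the largest $|\lambda|$ with $x_\lambda\ne0$. Let $d$ be the largest integer such that $(A-\lambda)^dx_\lambda\ne0$ for some $\lambda$ with $|\lambda|=r$. The *leading vector* of $x$ is
$$\ell(x)=\sum_{|\lambda|=r}(\lambda^{-1}A-I)^dx_\lambda .$$
The term with $\lambda=r$, which may be zero, is denoted by $\ell^+(x)$. We put $\ell(0)=0$.

For $x\neq0$, the vector $\ell(x)$ is real and nonzero, and it is a sum of eigenvectors. The binomial formula gives
$$\frac{A^kx}{\binom kd r^k}=(A/r)^k\ell(x)+o(1)\qquad(k\to\infty).\tag{1}$$

### 3.2. Controllable Subsets

Consider the system
$$x(t+1)=Ax(t)+Bu(t),\qquad x(0)=0,\qquad u(t)\in\mathbb R^m_+,$$
with $A\in\mathbb R^{n\times n}$ and $B=[b_1\ \dots\ b_m]\in\mathbb R^{n\times m}$. It is a *positive system* if $A\ge0$ and $B\ge0$. We do not assume this unless it is stated. In the terminology of [1], the *$k$-step*, *finite* and *infinite controllable subsets* are
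$$C_k(A,B)=\operatorname{cone}(B\ AB\ \dots\ A^{k-1}B),\qquad C_{\rm f}(A,B)=\bigcup_kC_k(A,B),\qquad C_\infty(A,B)=\overline{C_{\rm f}(A,B)}.$$

**Definition 3.** The pair $(A,B)$ has a *nonnegative recursion* if
$$A^NB=\sum_{i=0}^{N-1}A^iBX_i\tag{2}$$
for some $N\ge1$ and some $X_i\in\mathbb R_+^{m\times m}$.

## 4. Characterization of the Controllable Subsets

We start with two elementary reductions; compare [1, Prop. 3] and [6, Prop. 3.1].

**Proposition 1.**

(a) $C_{\rm f}(A,B)$ is polyhedral if and only if $(A,B)$ has a nonnegative recursion.

(b) Let $A'$ be the restriction of $A$ to $V=\operatorname{im}A^n$, and let $B'=A^nB$. Then $A'$ is invertible. Moreover, $C_{\rm f}(A,B)$ is polyhedral if and only if $C_{\rm f}(A',B')$ is, and the same holds for $C_\infty$.

*Proof.* (a) Equation (2) says that $C_N$ is $A$-invariant, that is, $C_{\rm f}=C_N$. Conversely, finitely many generators of $C_{\rm f}$ lie in a common $C_N$.

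(b) The map $A'$ is onto, hence invertible. We have
$$C_{\rm f}(A',B')=A^nC_{\rm f}(A,B),\qquad C_{\rm f}(A,B)=C_n(A,B)+C_{\rm f}(A',B').$$
Linear images and sums of polyhedral cones are polyhedral, and therefore closed. Both assertions follow. ∎

### 4.1. Polyhedrality of Controllable Subsets

In this subsection every pair is first replaced by the pair $(A',B')$ of Proposition 1. Thus $A$ is an invertible map of a space $V$ of dimension at most $n$. Let
$$L=C_\infty(A,B)\cap-C_\infty(A,B).$$
This subspace is $A$-invariant. It is zero for positive systems, and in general it is found as follows.

**Proposition 2.** Start with $M=\{0\}$. For the indices $j$ with $b_j\notin M$, compute $\ell_j=\ell(b_j)$ and $\ell_j^+=\ell^+(b_j)$ in $V/M$. If $\sum_j\alpha_j\ell_j^+=0$ for some nonzero $\alpha\ge0$, choose $j$ with $\alpha_j>0$, enlarge $M$ by the $A$-invariant subspace generated by $\ell_j$, and repeat. Otherwise stop. The procedure stops after at most $n$ enlargements, with $M=L$.

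*Proof.* Each enlargement raises $\dim M$. The subspace $L$ is the common kernel of the functionals $c$ that are nonnegative on $C_\infty$. Suppose that $M\subseteq L$, so that every such $c$ is defined on $V/M$. Let $r_j$ be the number $r$ of Definition 2 for $b_j$.

By (1), $\liminf_k c((A/r_j)^k\ell_j)\ge0$. By Lemma 1, $c(\ell_j^+)$ is at least the modulus of the value of $c$ on each eigencomponent of $\ell_j$. The relation $\sum\alpha_j\ell_j^+=0$ therefore forces $c(A^k\ell_j)=0$ for all $k$ whenever $\alpha_j>0$. Hence the enlarged $M$ still lies in $L$.

Suppose that the procedure stops. If all $b_j$ lie in $M$, then $L\subseteq M$. Otherwise Gordan's theorem gives a functional $\varphi$ on $V/M$ with $\varphi(\ell_j^+)>0$ whenever $b_j\notin M$. Compose $\varphi$ with the spectral projection belonging to the positive eigenvalues of $A$. Then $\varphi((A/r_j)^k\ell_j)=\varphi(\ell_j^+)>0$ for all $k$.

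By (1), there are $k_0$ and $\varepsilon>0$ such that $\varphi(A^kb_j)\ge\varepsilon\|A^kb_j\|$ in $V/M$ for all $j$ and all $k\ge k_0$. By the triangle inequality and continuity, $\varphi(A^{k_0}x)\ge\varepsilon\|A^{k_0}x\|$ for all $x\in C_\infty$. Applying this to $\pm x$ with $x\in L$ gives $x\in M$. ∎

**Definition 4.** The *extended pair* $(\hat A,\hat B)$ consists of the map $\hat A$ induced by $A$ on $V/L$ and of
$$\hat B=[\,b_1\ \dots\ b_m\ \ \ell(b_1)\ \dots\ \ell(b_m)\,],$$
where the columns and their leading vectors are taken in $V/L$.

**Proposition 3.** $C_\infty(A,B)$ is polyhedral if and only if $C_{\rm f}(\hat A,\hat B)$ is polyhedral. In that case $C_\infty(A,B)/L=C_{\rm f}(\hat A,\hat B)$.

*Proof.* The cone $C=C_\infty(A,B)/L$ is closed, pointed and $\hat A$-invariant. It is polyhedral exactly when $C_\infty(A,B)$ is. By (1) and recurrence, it contains each $\ell_j=\ell(b_j)$. Hence $C_{\rm f}(\hat A,\hat B)$ is a dense subset of $C$.

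Sufficiency: if $C_{\rm f}(\hat A,\hat B)$ is polyhedral, then it is closed, so it equals $C$.

Necessity: let $C$ be polyhedral. We first show that there are finitely many limit directions, a known feature of polyhedral cones [13]. For $b_j\notin L$, let $U$ be the $\hat A$-invariant subspace generated by $\ell_j$, and let $R=\hat A/r_j$ on $U$. The map $R$ is diagonalizable, with eigenvalues of modulus one. By recurrence, $R^{-1}$ is a limit of positive powers of $R$. Thus $R$ maps the pointed polyhedral cone $C\cap U$ onto itself and permutes its extreme rays.

Some power of $R$ fixes each of these rays, and does so pointwise because its eigenvalues have modulus one. The rays span $U$, so $R$ has finite order. By Definition 1, $R^p=I$. By (1), every accumulation point of $\hat A^kb_j/\|\hat A^kb_j\|$ is then a positive multiple of some $\hat A^i\ell_j$ with $0\le i<p$.

Let $\Sigma$ be the closure of the set of all these normalized vectors. We have shown that $\Sigma\subseteq C_{\rm f}(\hat A,\hat B)$. The set $\Sigma$ is compact, and $0\notin\operatorname{conv}\Sigma$ because $C$ is pointed. Hence $\operatorname{cone}(\Sigma)$ is closed and equals $C$. Therefore $C_{\rm f}(\hat A,\hat B)=C$. ∎

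We now describe a test that applies to any pair $(A,B)$ with $A$ invertible. Let $G$ be the family of the $pm$ *generators* $A^kb_j$ with $0\le k<p$, distinguished by their indices $(k,j)$. For $S\subseteq G$, let $V_S$ be the smallest $T$-invariant subspace containing $S$. A *nonnegative eigenfunctional of $S$* is a nonzero real functional $c$ on $V_S$ such that $c\ge0$ on $S$ and $cT=\theta c$ for some $\theta>0$.

**Definition 5.** Fix a column $b_j$ and start with $S=G$. As long as $S$ has a nonnegative eigenfunctional $c$ with $c(b_j)=0$, replace $S$ by $\{h\in S:c(h)=0\}$. Call the final set $S_j$.

If $S_j$ has no nonnegative eigenfunctional, put $\nu_j=\infty$ and $Z_j=\emptyset$. Otherwise let $\nu_j$ be the smallest eigenvalue of a nonnegative eigenfunctional of $S_j$. Let $Z_j$ consist of those $h\in S_j$ at which all nonnegative eigenfunctionals with eigenvalue $\nu_j$ vanish. We call $(S_j,Z_j,\nu_j)$ the *canonical triple* of $b_j$.

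Each replacement lowers $\dim V_S$, so there are at most $n$ of them. By Lemma 2, the result does not depend on the choices made.

**Definition 6.** Let $Z\subseteq S\subseteq G$, let $b\in S$, and put $W=V_S$. The triple $(S,Z,\nu)$ *passes the test at $b$* if $\nu=\infty$ or if the following conditions hold.

(c1) Every eigenvalue $\theta\ne\nu$ of $T$ on $W/V_Z$ satisfies $|\theta|<\nu$.

(c2) $b\in\operatorname{cone}(Z)+(T-\theta)W$ for every real eigenvalue $\theta>\nu$ of $T$.

(c3) $(T-\nu)b\in\operatorname{cone}(Z)-(T-\nu)\operatorname{cone}(S)+(T-\nu)^2W$.

Condition (c1) says that the other modes of modulus at least $\nu$ are supplied by $Z$. Condition (c2) says that they are supplied with the right sign. Condition (c3) concerns Jordan blocks, and it holds automatically if $\nu$ is a semisimple eigenvalue.

The sets $S_j$ can be exponentially large. For Section 5 we need a version of the test that allows smaller sets.

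**Definition 7.** For each column $b_j$, let $Z_j\subseteq S_j\subseteq G$ with $b_j\in S_j$, and let $\nu_j$ be a positive eigenvalue of $T$ or $\infty$. Put $W_j=V_{S_j}$. These triples form a *certificate* if the following conditions hold for every $j$.

(d1) Every nonnegative eigenfunctional of $S_j$ is positive at $b_j$ and has eigenvalue at least $\nu_j$.

(d2) $A^kW_l\subsetneq W_j$ for every generator $A^kb_l$ in $Z_j$.

(d3) $(S_j,Z_j,\nu_j)$ passes the test at $b_j$.

We can now state the main result.

**Theorem 1.** Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$ be arbitrary, and let $(\hat A,\hat B)$ be the extended pair. The following statements are equivalent.

(a) The infinite controllable subset $C_\infty(A,B)$ is polyhedral.

(b) The pair $(\hat A,\hat B)$ has a nonnegative recursion.

(c) For the pair $(\hat A,\hat B)$, the canonical triple of every column passes the test at that column.

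(d) The pair $(\hat A,\hat B)$ has a certificate.

*Proof.* The equivalence of (a) and (b) follows from Propositions 1 and 3. We prove the equivalence of (b), (c) and (d) for every pair with an invertible system matrix, and therefore omit the hats.

**(b) ⇒ (c).** Fix a column $b$ whose canonical triple $(S,Z,\nu)$ has $\nu<\infty$, and put $W=V_S$. By (b), there is an $N$ such that $C_{\rm f}$ is generated by the vectors $T^th$ with $h\in G$ and $0\le t<N$. By Lemma 2(a), only generators from $S$ can occur in a representation of $T^th$ with $h\in S$. Hence
$$T^th\in\operatorname{cone}(\Omega)\quad\text{for all }h\in S,\ t\ge0,\qquad\text{where }\Omega=\{T^th:h\in S,\ 0\le t<N\}.\tag{3}$$

By adding finitely many nonnegative eigenfunctionals with eigenvalue $\nu$, we obtain one, $\varphi$, whose zero set in $S$ is exactly $Z$. Let $\psi$ be a real functional on $W$ with $\psi(T^th)\ge0$ for all $h\in Z$ and $t\ge0$. Then $\varphi+\varepsilon\psi\ge0$ on $\Omega$ for small $\varepsilon>0$. By (3), every such $\psi$ satisfies
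$$\inf_{t\ge0}\nu^{-t}\psi(T^th)>-\infty\qquad\text{for all }h\in S.\tag{4}$$

Suppose that (c2) fails for some $\theta>\nu$. Farkas' lemma gives $\psi$ with $\psi T=\theta\psi$, $\psi\ge0$ on $Z$, and $\psi(b)<0$. This contradicts (4).

Suppose that (c3) fails. Farkas' lemma gives $\psi$ with $\psi(T-\nu)^2=0$ and $\psi\ge0$ on $Z$, such that $\varphi'=-\psi(T-\nu)$ is nonnegative on $S$ and positive at $b$. Then $\varphi'$ is a nonnegative eigenfunctional with eigenvalue $\nu$, so it vanishes on $Z$. The identity
$$\nu^{-t}\psi T^t=\psi-(t/\nu)\varphi'$$
shows that (4) applies to $\psi$, and that it fails at $b$.

Suppose that (c1) fails. Then there is a complex functional $\psi\ne0$ on $W$ that vanishes on $V_Z$ and satisfies $\psi T=\theta\psi$, where $\theta\ne\nu$ and $|\theta|\ge\nu$. It is nonzero at some element of $S$. Applying (4) to $\pm\operatorname{Re}\psi$ and $\pm\operatorname{Im}\psi$ excludes $|\theta|>\nu$. Hence $\omega=\theta/\nu$ has modulus one and, by the choice of $p$, is not a root of unity.

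Scale $\psi$ so that $\max_{h\in S\setminus Z}|\psi(h)|/\varphi(h)=1$, with the maximum attained at $h_0$. Multiply $\psi$ by a constant of modulus one so that $\omega^t\psi(h)\ne-\varphi(h)$ for all $h\in S\setminus Z$ and $0\le t<N$. Only finitely many constants are excluded. Then $\varphi+\operatorname{Re}\psi$ is positive at the corresponding points $T^th$, and so
$$\varphi+(1+\varepsilon)\operatorname{Re}\psi\ge0\quad\text{on }\Omega$$
for small $\varepsilon>0$. The powers of $\omega$ are dense in the unit circle, so this functional is negative at some $T^th_0$. This contradicts (3).

**(c) ⇒ (d).** The canonical triples satisfy (d1) by construction, (d2) by Lemma 2(c), and (d3) by assumption.

**(d) ⇒ (b).** Fix a certificate. Call a real functional $c$ on $W_j$ *admissible* if, for every vector $h=A^kb_l\in W_j$ with $k\in\mathbb Z$, we have $c(T^{-t}h)\ge0$ for all sufficiently large $t$. Let $P_\theta$ be the spectral projections of $T$, and write $c=\sum_\theta c_\theta$ with $c_\theta=cP_\theta$. The $P_\theta$ are polynomials in $T$. Hence this decomposition commutes with restriction to $T$-invariant subspaces and with composition with $A$.

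*Claim.* If $c$ is admissible on $W_j$, then

1. $c_\theta=0$ unless $\theta>0$, and $c_\theta T=\theta c_\theta$;
2. $c_\theta(b_j)\ge0$ for every $\theta$;
3. $c(b_j)>0$ if $c\ne0$.

We use induction on $\dim W_j$. We may assume $c\ne0$, and we drop the index $j$.

*Step 1: the modes of smallest modulus.* Let $r$ be the smallest $|\theta|$ with $c_\theta\ne0$. Let $d$ be the largest integer such that $c_\theta(T-\theta)^d\ne0$ for some $\theta$ with $|\theta|=r$. For $|\theta|=r$, put $\varphi_\theta=c_\theta(I-T/\theta)^d$. Then $\varphi_\theta T=\theta\varphi_\theta$, and some $\varphi_\theta$ is nonzero at an element of $S$.

Since $\binom{-t}{d}=(-1)^d\binom{t+d-1}{d}$, we have for $h\in S$
$$\frac{r^t\,c(T^{-t}h)}{\binom{t+d-1}{d}}=\sum_{|\theta|=r}(r/\theta)^t\varphi_\theta(h)+o(1)\qquad(t\to\infty).$$
Lemma 1 gives $\varphi_r(h)\ge|\varphi_\theta(h)|$ for all $h\in S$ and all $|\theta|=r$. Thus $\varphi_r$ is a nonnegative eigenfunctional of $S$. By (d1),
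$$\nu\le r\qquad\text{and}\qquad\varphi_r(b)>0.\tag{5}$$
In particular $\nu<\infty$, so (c1)–(c3) hold.

*Step 2: the restriction to $V_Z$.* Let $A^kb_l$ belong to $Z$. By (d2), the functional $cA^k$ is defined and admissible on $W_l$, and $\dim W_l<\dim W$. Apply the induction hypothesis to it. The subspaces $A^kW_l$ obtained in this way have a sum that contains $V_Z$. Hence assertion 1 holds on $V_Z$, and every $c_\theta$ is nonnegative on $Z$.

*Step 3: the modes $\theta\ne\nu$.* If $|\theta|<\nu$, then $c_\theta=0$ by (5). If $|\theta|\ge\nu$ and $\theta\ne\nu$, then (c1) shows that $P_\theta W$ lies in the complexification of $V_Z$. Since $c_\theta=c_\theta P_\theta$, Step 2 gives assertion 1 for this $\theta$ on all of $W$. For real $\theta>\nu$, applying $c_\theta$ to (c2) gives $c_\theta(b)\ge0$.

*Step 4: the mode $\nu$.* If $r>\nu$, then $c_\nu=0$. Let $r=\nu$, and suppose that $d\ge1$. Put $\psi=c_\nu(I-T/\nu)^{d-1}$. Then
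$$\psi(T-\nu)=-\nu\varphi_\nu,\qquad\psi(T-\nu)^2=0.$$
By Step 2, $\psi$ is nonnegative on $Z$ if $d=1$, and vanishes on $Z$ if $d\ge2$. So $\psi$ is nonnegative on the right-hand side of (c3). Its value on the left-hand side is $-\nu\varphi_\nu(b)<0$, a contradiction. Hence $d=0$ and $c_\nu=\varphi_\nu$. This completes the proof of assertions 1 and 2.

Assertion 1 implies $d=0$ in every case. Therefore $c(b)\ge c_r(b)=\varphi_r(b)>0$, and the claim is proved.

Now let $D^-=\operatorname{cone}\{A^{-k}b_l:k\ge1,\ 1\le l\le m\}$, and suppose that $b_j\notin D^-$. Separating $b_j$ from the convex cone $D^-\cap W_j$ inside $W_j$ gives a functional $c\ne0$ on $W_j$ with $c\ge0$ on $D^-\cap W_j$ and $c(b_j)\le0$. This functional is admissible, which contradicts assertion 3.

Hence every $b_j$ is a finite nonnegative combination of vectors $A^{-k}b_l$ with $k\ge1$. Multiplying by a sufficiently high power $A^N$ gives (2). ∎

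Without the extension, the same test settles the finite controllable subset.

**Theorem 2.** Let $(A,B)$ be any real pair, reduced as in Proposition 1. The following statements are equivalent.

(a) The finite controllable subset $C_{\rm f}(A,B)$ is polyhedral.

(b) The canonical triple of every column of $B$ passes the test at that column.

(c) The pair $(A,B)$ has a certificate.

*Proof.* Combine Proposition 1 with the equivalence of (b), (c) and (d) in Theorem 1, which was proved for every pair with an invertible system matrix. ∎

**Example 2.** Let $A=\operatorname{diag}(2,1)$, $b_1=(1,0)^{\rm T}$ and $b_2=(-1,1)^{\rm T}$. The canonical triple of $b_2$ is $(G,\{b_1\},1)$. It satisfies (c1) and (c3), but it violates (c2) for $\theta=2$. So $C_{\rm f}$ is not polyhedral. The leading vectors are $\pm b_1$, and Proposition 2 gives $L=\mathbb Rb_1$. The extended pair is one-dimensional, and $C_\infty$ is the closed upper half-plane.

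### 4.2. Special Case: Primitive Systems

For primitive positive systems, the role of $A_2$ in [1, Th. 2] carries over to several inputs, provided that the input matrix is kept.

**Theorem 3.** Let $A\ge0$ be primitive with Perron vector $v$, and let $B\ge0$ have no zero column. Let $(A_2,B_2)$ be the pair induced on $\mathbb R^n/\mathbb Rv$. Then $C_\infty(A,B)$ is polyhedral if and only if $(A_2,B_2)$ has a nonnegative recursion.

*Proof.* Put $\rho=\rho(A)$. Each sequence $\rho^{-k}A^kb_j$ tends to a positive multiple of $v$. The normalized vectors $A^kb_j$ and $v$ therefore form a compact subset of the orthant, and $C_\infty(A,B)=C_{\rm f}(A,B)+\mathbb R_+v$.

Necessity: the image of this cone in $\mathbb R^n/\mathbb Rv$ is $C_{\rm f}(A_2,B_2)$, which is thus polyhedral.

Sufficiency: let $C_{\rm f}(A_2,B_2)=C_N(A_2,B_2)$. By Carathéodory's theorem, each $y$ in this cone is a nonnegative combination of linearly independent generators. There are finitely many such subsets, so the coefficients are $O(\|y\|)$. Consequently
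$$A^kb_j=y_{k,j}+\beta_{k,j}v,\qquad y_{k,j}\in C_N(A,B),\qquad\|y_{k,j}\|=O(\|A_2^k\|)=o(\rho^k).$$
It follows that $\beta_{k,j}>0$ for all large $k$. Hence $C_\infty(A,B)=C_{N'}(A,B)+\mathbb R_+v$ for some $N'$. ∎

Under the following nondegeneracy assumptions, the test reduces to an inspection of signs.

**Corollary 1.** In the setting of Theorem 3, assume the following.

- The matrix $[B\ AB\ \dots\ A^{n-1}B]$ has rank $n$.
- The eigenvalues of $A$ are simple and nonzero, and no two real eigenvalues are opposite.
- For no nonreal eigenvalue $\lambda$ is $\lambda/|\lambda|$ a root of unity.
- For each real eigenvalue $\lambda$, with left eigenvector $w_\lambda$, the row $w_\lambda^{\rm T}B$ has no zero entry.

Call an eigenvalue $\lambda\in(0,\rho(A))$ *one-signed* if all entries of $w_\lambda^{\rm T}B$ have the same sign. Then $C_\infty(A,B)$ is polyhedral if and only if every one-signed eigenvalue exceeds the moduli of all other eigenvalues of $A_2$.

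*Proof.* Apply Theorem 2 to $(A_2,B_2)$. Here $p\le2$, the space $V_G$ is the whole quotient, and the positive eigenvalues of $T$ are simple and come from the real eigenvalues of $A_2$. If $\lambda<0$, then $p=2$, and $w_\lambda$ takes opposite signs at $b_j$ and $Ab_j$. So the nonnegative eigenfunctionals of $G$ correspond exactly to the one-signed eigenvalues, and none of them vanishes at a generator.

Hence $S_j=G$ and $Z_j=\emptyset$ for all $j$. If there is no one-signed eigenvalue, then $\nu_j=\infty$. Otherwise $\nu_j$ is the $p$-th power of the smallest one, and (c1) is the stated condition. When it holds, (c2) is vacuous, and (c3) holds because $\nu_j$ is simple. ∎

**Example 3.** In Example 1, the eigenvalues $3$ and $1$ have left eigenvectors $(1,0,-1)$ and $(1,-2,1)$. Their values at $b_1,b_2,b_3$ are $1,1,-1$ and $1,-1,1$, respectively. The eigenvalue $1$ is one-signed for each single input and for $[b_1\ b_3]$, so these four closed cones are not polyhedral. For $[b_1\ b_2]$, only the eigenvalue $3$ is one-signed, so the closed cone is polyhedral. Indeed, with $v=(1,1,1)^{\rm T}$,
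$$Ab_1=2b_1+b_2+v,\qquad Ab_2=b_1+2b_2+3v,$$
and $C_\infty(A,[b_1\ b_2])=\operatorname{cone}(b_1,b_2,v)$.

**Remark 1.** For irreducible matrices that are not primitive, it is not enough to pass to the non-dominant part. Take $\left[\begin{smallmatrix}0&I\\A&0\end{smallmatrix}\right]$ with $A$ as in Example 1. As inputs take $(b_1,0)$ and the twelve vectors $(v,v)\pm e_i/2$, where the $e_i$ are the unit vectors. Modulo the dominant eigenspaces, these inputs generate the whole space as a cone. However, the orbits of the twelve vectors and their limit directions are strictly positive. The face of $C_\infty$ in $\mathbb R^3\times\{0\}$ is therefore $C_\infty(A,b_1)\times\{0\}$, which is not polyhedral. This is why Theorem 1 examines a face for each input.

## 5. Complexity of the Characterizations

In this section $A$ and $B$ have rational entries written in binary, and $n$ and $m$ are part of the input. The hardness proof encodes a colouring by residues modulo primes, a device used for linear recurrences in [14]. It combines this with a membership problem of the kind shown to be hard for correlation polytopes in [15].

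**Theorem 4.**

(a) Deciding whether $C_\infty(A,B)$ is polyhedral is NP-complete. It remains NP-complete if $m=2$, all entries of $A$ and $B$ are positive, and $[B\ AB\ \dots\ A^{n-1}B]$ has rank $n$.

(b) Deciding whether $C_{\rm f}(A,B)$ is polyhedral is NP-complete. It remains NP-complete for positive systems with $m=2$.

(c) Both problems can be solved in time polynomial in the size of the input and the period $p$. In particular, they can be solved in polynomial time if the spectrum of $A$ is real or if $n$ is fixed.

*Proof.* **Part (c).** By Lemma 3, the canonical triples can be computed and tested within this time, so Theorems 1 and 2 give the algorithms. For a real spectrum $p\le2$. For fixed $n$, the proof of Lemma 3 shows that $p$ divides $\operatorname{lcm}(1,\dots,8n^6)$.

**Membership in NP.** By Theorems 1 and 2 and Lemma 3, it suffices to show that a certificate can be replaced by one whose sets have $O(n^3)$ elements. Consider one triple $(S,Z,\nu)$, with column $b$ and $W=V_S$. By Farkas' lemma, (d1) is equivalent to
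$$\begin{aligned}W&=\operatorname{cone}(S\cup\{-b\})+(T-\theta)W&&\text{for every eigenvalue }\theta>0,\\W&=\operatorname{cone}(S)+(T-\theta)W&&\text{for every eigenvalue }\theta\in(0,\nu).\end{aligned}\tag{6}$$
Each equality says that the vectors of a basis of $W$, and their negatives, lie in the right-hand side. Thus (6), (c2) and (c3) amount to $O(n^2)$ cone memberships. By Carathéodory's theorem, each membership needs at most $n$ elements of $S$ or $Z$.

Keep these elements in the respective sets. Keep also $b$, at most $n$ elements of $S$ that generate $V_S$, and at most $n$ elements of $Z$ that generate $V_Z$. Every element kept in $Z$ is kept in $S$ as well. The spaces $V_S$ and $V_Z$ are unchanged, so (c1) and (d2) still hold. The reduced triples form a certificate of the required size.

**Hardness in (b).** We reduce from 3-colourability of graphs, which is NP-complete [16]. Take a graph with vertices $1,\dots,s$ and at least one edge. Let $q_1,\dots,q_s$ be the first $s$ odd primes, and put $q=q_1\cdots q_s$.

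For each edge $\{i,j\}$ with $i<j$, take a block of coordinates indexed by $(\mathbb Z/q_i)\times(\mathbb Z/q_j)$. Define a permutation matrix $\Pi$ and vectors $\delta$ and $u$ block by block:

- $\Pi$ sends the index $(a,a')$ to $(a+1,a'+1)$;
- $\delta$ has entry $1$ at $(0,0)$ and zeros elsewhere;
- $u$ has entry $1/6$ at the six indices $(a,a')$ with $a,a'\in\{0,1,2\}$ and $a\ne a'$, and zeros elsewhere.

These data have polynomial size, and $\Pi^q=I$. Let $\Delta=\operatorname{conv}\{\Pi^k\delta:0\le k<q\}$.

The graph is 3-colourable if and only if $u\in\Delta$. Indeed, suppose that $\Pi^k\delta$ has positive weight in a convex representation of $u$. Its support lies in that of $u$, so $i\mapsto k\bmod q_i$ properly colours the non-isolated vertices with $0,1,2$. Conversely, let $\chi$ be a proper colouring. For each permutation $\sigma$ of $\{0,1,2\}$, the Chinese remainder theorem gives $k_\sigma$ with $k_\sigma\equiv\sigma(\chi(i))\pmod{q_i}$ for all $i$. The average of the six vectors $\Pi^{k_\sigma}\delta$ is $u$.

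Consider the positive system
$$F=\begin{bmatrix}\Pi&0\\0&1/2\end{bmatrix},\qquad H=[h_1\ h_2]=\begin{bmatrix}\delta&u\\0&1\end{bmatrix}.$$
If $u\in\Delta$, then $(u,0)\in C_q(F,H)$, and
$$F^qh_1=h_1,\qquad F^qh_2=2^{-q}h_2+(1-2^{-q})(u,0).$$
Thus $(F,H)$ has a nonnegative recursion.

Suppose that $u\notin\Delta$. The convex hull of the $\Pi$-orbits of $\delta$ and $u$ then has a vertex in the orbit of $u$. Since $\Pi$ is a symmetry of this polytope, $u$ itself is a vertex. Assume that $C_{\rm f}(F,H)=C_N(F,H)$, and let $k\ge N$ be a multiple of $q$. Write $F^kh_2=(u,2^{-k})$ as a nonnegative combination of the vectors $F^ih_l$ with $i<N$.

All vectors $\Pi^i\delta$ and $\Pi^iu$ have the same positive coordinate sum, so the combination is convex. Since $u$ is a vertex outside $\Delta$, only vectors $(u,2^{-i})$ with $i<N$ can occur. Their last coordinates all exceed $2^{-k}$, a contradiction. Hence $C_{\rm f}(F,H)$ is polyhedral if and only if the graph is 3-colourable.

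**Hardness in (a).** Restrict $(F,H)$ to the span of its controllability matrix, using a basis chosen among the columns of that matrix. This gives a rational controllable pair of some dimension $d$, which we again denote by $(F,H)$. Put $n=d+1$, let $\mathbf 1_k$ be the vector of $k$ ones, and define
$$E=\begin{bmatrix}I_d\\-\mathbf 1_d^{\rm T}\end{bmatrix},\qquad E'=[\,I_d\ \ 0\,]\Big(I_n-\tfrac1n\mathbf 1_n\mathbf 1_n^{\rm T}\Big).$$
Then $E'E=I_d$, $E'\mathbf 1_n=0$ and $\mathbf 1_n^{\rm T}E=0$. Let $\tau$ be the least positive integer that exceeds the moduli of all entries of $EFE'$ and $EH$, and put
$$A=\tau\mathbf 1_n\mathbf 1_n^{\rm T}+EFE',\qquad B=\tau\mathbf 1_n\mathbf 1_2^{\rm T}+EH.$$

Both matrices are entrywise positive, $A\mathbf 1_n=\tau n\mathbf 1_n$, and $AE=EF$. So the pair $(A_2,B_2)$ of Theorem 3 is isomorphic to $(F,H)$. The pair $(A,B)$ is controllable, because $(F,H)$ is controllable, $\tau n>1=\rho(F)$, and $\mathbf 1_n^{\rm T}B\ne0$. By Theorem 3, $C_\infty(A,B)$ is polyhedral if and only if the graph is 3-colourable. ∎

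**Remark 2.** If the graph has no isolated vertex, the $q$ vectors $(\Pi^k\delta,0)$ span distinct extreme rays of $C_{\rm f}(F,H)$. A polyhedral controllable subset can therefore have superpolynomially many extreme rays. For this reason, membership in NP cannot be proved by listing generators.

**Remark 3.** Suppose that the test of Theorem 1 succeeds. Then the least $N$ for which $(\hat A,\hat B)$ satisfies (2) is found by solving linear programs for $N=1,2,\dots$, and this search terminates. If $\pi:\operatorname{im}A^n\to(\operatorname{im}A^n)/L$ is the quotient map, Propositions 1 and 3 give
$$C_\infty(A,B)=C_n(A,B)+\pi^{-1}\big(C_N(\hat A,\hat B)\big).$$
Whether a polytope or polyhedral cone of control objectives lies in $C_\infty(A,B)$ is then decided by one linear program for each of its generators. This extends the method of [1, Sect. 5], where polyhedrality and a bound on $N$ are assumed, to several inputs.

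## 6. Conclusion

We have characterized polyhedrality of the infinite and finite controllable subsets for all real pairs $(A,B)$. This includes the multi-input and rank-deficient cases left open in [1]. With several inputs, the spectrum of $A$ no longer decides the question, and sign conditions on one invariant face per input are needed. For rational data the problem is NP-complete, already with two inputs. It is solvable in polynomial time whenever the period of $A$ is polynomially bounded.

We have not given an a priori upper bound on the length $N$ of the recursion. We have also not treated membership of a given state in a controllable subset that is not polyhedral.

## Appendix A. Auxiliary Results

The first lemma is classical.

**Lemma 1.** Let $f(k)=\sum_\omega a_\omega\omega^k$ be a real sequence, where the sum runs over finitely many distinct complex numbers of modulus one. Put $a_1=0$ if $1$ does not occur. If $\liminf_{k\to\infty}f(k)\ge0$, then $a_1\ge|a_\omega|$ for all $\omega$.

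*Proof.* We have $a_\omega=\lim_N\frac1N\sum_{k<N}f(k)\omega^{-k}$ and $|f(k)|-f(k)\to0$. Hence $|a_\omega|\le\lim_N\frac1N\sum_{k<N}|f(k)|=a_1$. ∎

For invertible $A$ and $S\subseteq G$, put $D_S=\operatorname{cone}\{T^th:h\in S,\ t\in\mathbb Z\}$. This cone spans $V_S$. Put $D=D_G$, so that $AD=D$.

**Lemma 2.** The following statements hold for the construction of Definition 5.

(a) $D_{S_j}$ is a face of $D$, and a vector $T^th$ with $h\in G$ lies in $D_{S_j}$ if and only if $h\in S_j$.

(b) $D_{S_j}$ is the smallest face $\mathcal F$ of $D$ with $b_j\in\mathcal F$ and $T\mathcal F=\mathcal F$. In particular, $S_j$ does not depend on the choices made.

(c) $A^kV_{S_l}\subsetneq V_{S_j}$ for every generator $A^kb_l$ in $Z_j$.

*Proof.* (a) Let $c$ be a nonnegative eigenfunctional of $S$ with eigenvalue $\theta$ and zero set $S'\subseteq S$. Since $c(T^th)=\theta^tc(h)$, the cone $D_{S'}=D_S\cap\ker c$ is a face of $D_S$. For $h\in S$, it contains $T^th$ exactly when $h\in S'$. A face of a face is a face, so (a) follows by induction on the number of steps.

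(b) For $x\in D$, let $\mathcal F(x)$ be the intersection of all faces $\mathcal F$ of $D$ with $x\in\mathcal F=T\mathcal F$. By (a), $\mathcal F(b_j)\subseteq D_{S_j}$. Suppose that the inclusion is strict. Consider the functionals on $V_{S_j}$ that are nonnegative on $D_{S_j}$ and vanish on $\mathcal F(b_j)$. They form a closed pointed convex cone that is invariant under $c\mapsto cT$. This cone is nonzero, because a proper face lies in a supporting hyperplane. It therefore contains an eigenvector with a positive eigenvalue. This contradicts the termination of the construction.

(c) Since $AD=D$ and $A$ commutes with $T$, we have $\mathcal F(A^kb_l)=A^k\mathcal F(b_l)=A^kD_{S_l}$. The set $Z_j$ is the zero set of a single nonnegative eigenfunctional of $S_j$, obtained as a finite sum. As in (a), $D_{Z_j}$ is then a face of $D$ with $TD_{Z_j}=D_{Z_j}$, and $V_{Z_j}\ne V_{S_j}$. If $A^kb_l$ belongs to $Z_j$, minimality gives $A^kD_{S_l}\subseteq D_{Z_j}$. Taking spans proves (c). ∎

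**Lemma 3.** Let $(A,B)$ be rational. The period $p$, the reduced pair of Proposition 1, and a description of the extended pair can be computed in polynomial time. For either of these two pairs:

(a) one can check in polynomial time whether given triples, with the exponents of their generators written in binary, form a certificate;

(b) the canonical triples can be computed and tested in time polynomial in $p$ and the size of $(A,B)$.

*Proof.* Factorization of rational polynomials, comparison of algebraic numbers, and linear algebra over a number field take time polynomial in the degree and the encoding size; see [17]. By Adler and Beling [18], a linear program with real algebraic coefficients can be solved in time polynomial in its dimension, its encoding size, and the degree of a number field containing its coefficients.

The splitting field of $A$ may have exponential degree. As in [19], we avoid it by working with one eigenvalue at a time. The reduction of Proposition 1 is rational linear algebra, so we assume that $A$ is invertible.

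*Fields.* For eigenvalues $\lambda,\lambda'$ of $A$, the numbers $|\lambda|$, $\lambda'/\lambda$ and $\lambda'/|\lambda|$ have polynomial size and degree at most $2n^3$. A root of unity of order $q$ has degree at least $\sqrt{q/2}$. Hence any root of unity among these numbers has order at most $8n^6$ and can be recognized by trial. This yields $p$, which has polynomially many digits, and it shows which eigenvalues have equal $p$-th powers.

For each eigenvalue $\theta$ of $T$, choose an eigenvalue $\lambda$ of $A$ with $\lambda^p=\theta$. Put $\mu=|\lambda|$ if $\theta>0$, and $\mu=\lambda$ otherwise. Then $\mu^p=\theta$. We represent $\theta$ by $\mu$, and compare moduli by comparing the numbers $|\mu|$.

*Powers.* Let $\Phi_q$ be the $q$-th cyclotomic polynomial. The range of $P_\theta$ is the direct sum of the kernels of $\Phi_q(A/\mu)^n$ over the divisors $q\le8n^6$ of $p$. The kernel of $P_\theta$ is the intersection of the corresponding images. So $P_\theta$ is computable over $\mathbb Q(\mu)$ in polynomial time. On the $q$-th kernel, $(A/\mu)^q$ is unipotent, and
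$$(A/\mu)^k=(A/\mu)^{k\bmod q}\sum_{i<n}\binom{\lfloor k/q\rfloor}{i}\big((A/\mu)^q-I\big)^i .$$
Thus $(A/\mu)^kP_\theta$ is computable in polynomial time for $k$ written in binary. The case $k=p$ gives $(T/\theta)P_\theta$.

*The extended pair.* We store every $T$-invariant subspace by its components in the ranges of the $P_\theta$, each over its own field $\mathbb Q(\mu)$. On the generalized eigenspace of $\lambda$, we have $T/\theta-I=(\lambda^{-1}A-I)(pI+J)$, where $J$ is nilpotent and commutes with $A$. So the integer $d$ of Definition 2 can be read off from $T$, and in any quotient by an $A$-invariant subspace,
$$\ell(b_j)=p^{-d}\sum_{|\theta|=r^p}(T/\theta-I)^dP_\theta b_j .$$
The vector $\ell^+(b_j)$ is the projection of $\ell(b_j)$ onto $\ker(A-r)^n$. A relation among the vectors $\ell_j^+$ splits according to their eigenvalues. Hence each round of Proposition 2 needs at most one linear program for each value of $r$, over $\mathbb Q(r)$. The subspace $M$ is always generated, as an $A$-invariant subspace, by at most $n$ vectors of the displayed form. Encoding sizes therefore stay polynomial through all rounds.

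*The conditions.* We store the generator $A^kb_j$ by its rescaled components $(A/\mu)^kP_\theta b_j$, and use $T/\theta$ in place of $T$ on each component. These rescalings do not change the spaces $V_S$. So (c1) and (d2) are checked by linear algebra, component by component.

Each of (c2), (c3) and (6) involves a single positive eigenvalue $\theta$. All other components of $W$ lie in $(T-\theta)^2W$ and can be discarded. On the remaining component the rescaling factors are positive, so they do not affect cone membership. Each of these conditions is therefore decided by polynomially many linear programs over one real field $\mathbb Q(\mu)$. This proves (a).

For (b), list all generators. For each positive $\theta$, a nonnegative eigenfunctional of $S$ that vanishes at $b_j$ is found by a linear program, normalized so that its values on $S$ sum to one. Only its zero set is passed to the next step, and there are at most $n$ steps. Finally, $\nu_j$ requires one linear program per eigenvalue, and $Z_j$ requires one per generator. ∎
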